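# A Short Proof of the Regret Bound for Hypothesis Sketching in Continuous Kernel Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Liao [2020] bound the regret of OKS-SIL, a budgeted algorithm that learns a classifier and a Gaussian kernel parameter online. Their analysis estimates an optimization error, an estimation error and an approximation error in a time-varying Hilbert space. We give a short, complete proof that compares both the learner and the optimal hypothesis with the zero predictor. The learner is controlled by observing that its buffer cannot discard more weight than it has received. The proof requires no analysis of the kernel update or of the sampling distribution. It gives a smaller bound that holds on every run, and it recovers the $O(\sqrt T)$ rate under the original assumptions. An example shows that this rate can fail without the original assumption of small hypothesis values.

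## 1 Introduction

In online kernel selection, a learner chooses its kernel while it makes predictions. For finitely many candidate kernels, regret bounds can be obtained by maintaining a distribution over the candidates [Yang *et al.*, 2012]. For an interval of Gaussian kernel parameters, Zhang and Liao [2020] introduced OKS-SIL, which stores a bounded number of examples and moves the parameter by gradient steps. Their Theorem 1 bounds its regret against the best hypothesis with the best kernel.

The published argument is a proof sketch. It inserts two time-varying hypotheses between the learner and the comparator, and controls the three resulting differences through gradient errors. Zhang *et al.* [2021] also use a regret decomposition for continuous kernel spaces, carried out in a surrogate hypothesis space. We know of no other proof of the theorem. For a fixed kernel, the cost of removing stored examples was analyzed by Dekel *et al.* [2008], and that of projecting new examples by Orabona *et al.* [2008]. Li and Liao [2022] proved worst-case lower bounds for kernel selection on a budget. Closest to our starting point is a remark of Li and Liao [2024]: a comparator of small norm has linear hinge loss, which makes a regret bound against it trivial.

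The aim of this paper is to prove the full theorem of Zhang and Liao directly. Their bound contains multiples of $T$ times the largest values of certain hypotheses. We show that these terms, together with the stepsize term, already pay for a comparison with the zero predictor, whether the values are small or large. The comparator is handled by interpolation and the learner by a telescoping sum. The only further ingredient is a bound on projection coefficients, which we prove in a few lines.

## 2 Notations and Background

Let $[T]=\{1,\dots,T\}$, and let $(x_t,y_t)_{t\in[T]}$ be a sequence in $\mathcal X\times\{-1,1\}$, where $\mathcal X\subseteq\mathbb R^d$. Inputs may repeat. Put $C_{\max}=\max_{i,j\in[T]}\|x_i-x_j\|^2$. The hinge loss $\ell(a,y)=\max\{0,1-ya\}$ satisfies

$$1-|a|\le \ell(a,y)\le 1+|a|. \tag{1}$$

Let $\kappa_\sigma(x,z)=\exp(-\|x-z\|^2/(2\sigma^2))$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_\sigma$. The candidate parameters form the interval $\Omega=[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$. Gaussian kernel matrices on distinct points are nonsingular [Wendland, 2005], so each $\mathcal H_\sigma$ interpolates arbitrary values on any finite set.

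As in [Zhang and Liao, 2020], the optimal hypotheses in hindsight are

$$(f^*,\sigma^*)\in\operatorname*{arg\,min}_{f\in\mathcal H_\sigma,\ \sigma\in\Omega}\ \sum_{t=1}^T\ell(f(x_t),y_t),\qquad f^*_\sigma\in\operatorname*{arg\,min}_{f\in\mathcal H_\sigma}\ \sum_{t=1}^T\ell(f(x_t),y_t). \tag{2}$$

The function $\bar f^*_\sigma$ is obtained by replacing $\sigma^*$ with $\sigma$ in the kernel expansion of $f^*$.

Zhang and Liao also assume that $\|f\|_{\mathcal H_{\sigma_{\min}}}\le R$ for $f\in\mathcal H_\sigma$. Since this cannot hold on a whole linear space, it is either an assumption on the hypotheses that occur or a constraint in (2). In the first case we do not need it. Remark 1 covers the second.

## 3 The Hypothesis Sketching Approach

OKS-SIL has a constant budget $B$, a sampling size $s\le B$, stepsizes $\eta,\rho>0$ and a threshold $\nu>0$. At round $t$ it holds a buffer $\mathcal V_t=(\tilde x_i)_i$, initially empty, with weights $\omega^{(t)}$. It predicts with

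$$f_t=\sum_i\omega_i^{(t)}\kappa_{\sigma_t}(\cdot,\tilde x_i).$$

If $y_tf_t(x_t)\ge1$, nothing changes. Otherwise the round is *active*, and one of three updates occurs.

**Insertion:** If $|\mathcal V_t|<B$, then $x_t$ is stored with weight $\eta y_t$.

**Compensation:** If $|\mathcal V_t|=B$, then $s$ buffer entries $z_1,\dots,z_s$ are sampled. With $K$ their kernel matrix and $K^\dagger$ its pseudoinverse, set

$$\alpha=K^\dagger\big(\kappa_{\sigma_t}(x_t,z_j)\big)_{j\in[s]},\qquad p_t=\sum_j\alpha_j\kappa_{\sigma_t}(\cdot,z_j).$$

Thus $p_t$ is the orthogonal projection of the unit vector $\kappa_{\sigma_t}(\cdot,x_t)\in\mathcal H_{\sigma_t}$ onto the span of the sampled kernel functions. If $\|\kappa_{\sigma_t}(\cdot,x_t)-p_t\|^2\le\nu$, then $\eta y_t\alpha_j$ is added to the weight of $z_j$ for each $j$.

**Replacement:** If that squared distance exceeds $\nu$, an entry of least absolute weight is discarded. Then $x_t$ is stored with weight $\eta y_t$ or $0$, according to the hinge derivative evaluated after the exchange.

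Let $f_t^{\mathrm w}$ be the hypothesis with the new buffer and weights and the old parameter $\sigma_t$. On inactive rounds, $f_t^{\mathrm w}=f_t$. When the buffer changes, the kernel parameter takes a gradient step with stepsize $\rho$. As in the original setting, the selected parameters are confined to $\Omega$. We use nothing else about how they, or the samples, are chosen.

## 4 Theoretical Analysis

In this section we prove the regret bound and then examine what it guarantees.

### 4.1 Regret Analysis

Write $\mathrm{Reg}_T=\sum_{t=1}^T[\ell(f_t(x_t),y_t)-\ell(f^*(x_t),y_t)]$, and set

$$M=\max_{t\in[T]}|f^*_{\sigma_t}(x_t)|,\qquad F=\max_{t\in[T]}|f_t^{\mathrm w}(x_t)|,\qquad c_s=s\,(1-e^{-3/s})^{-(s-1)/2}.$$

The constant $c_s\ge1$ depends only on the sampling size. For the value $s=3$ used by Zhang and Liao, it is less than $5$.

**Theorem 1** (Regret Bound)**.** *Consider any sequence of instances and any run of OKS-SIL such that*

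$$\|z-z'\|>\sqrt3\,\sigma_{\max}\quad\text{for all distinct points } z,z'\in\mathcal V:=\textstyle\bigcup_{t=1}^T\mathcal V_t. \tag{3}$$

*Then*

$$\mathrm{Reg}_T\le 2c_s\eta T+TM+\frac{C_{\max}}{3\sigma_{\max}^2}\,TF. \tag{4}$$

*In particular, let $L\ge\max_t|\nabla_{\sigma_t}f_t^{\mathrm w}(x_t)|$ and $W=\sigma_{\min}^{-3}C_{\max}\max_t\big(|\bar f^*_{\sigma_t}(x_t)|+|f_t^{\mathrm w}(x_t)|\big)$. Then $\mathrm{Reg}_T\le\overline{\mathrm R}_a+\overline{\mathrm R}_b+\overline{\mathrm R}_c$, where*

$$\begin{aligned}
\overline{\mathrm R}_a&=\frac{R^2}{2\eta}+2c_s\eta T,\\
\overline{\mathrm R}_b&=T\max_t\big(|\bar f^*_{\sigma_t}(x_t)|+|f^*_{\sigma_t}(x_t)|\big),\\
\overline{\mathrm R}_c&=\frac{(\sigma^*)^2}{2\rho}+\frac{(W+L)^2}{2}\rho T+2\sigma_{\max}WT.
\end{aligned}$$

Condition (3) is the separation hypothesis of Zhang and Liao. The second assertion is their Theorem 1, with the term $\eta\,O(T)$ made explicit and the further term $O(\sqrt\nu\,T+C(\nu))$, where $C(\nu)=O(\ln T)$, removed from $\overline{\mathrm R}_a$. They state the result for the expected regret, with a right-hand side that depends on the run. Our bound holds run by run, so it gives their statement whether that side is averaged or maximized over runs.

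*Proof.* The second assertion follows from (4) term by term, since $TM\le\overline{\mathrm R}_b$ and $C_{\max}F/\sigma_{\max}^2\le\sigma_{\max}W$. To prove (4), compare with the zero predictor, whose total loss is $T$:

$$\mathrm{Reg}_T=\underbrace{T-\sum_t\ell(f^*(x_t),y_t)}_{\text{comparator's gain }G}\ +\ \underbrace{\sum_t\ell(f_t(x_t),y_t)-T}_{\text{learner's excess }E}.$$

**Step 1: The comparator's gain.** For an input $x$ that occurs $n_x\ge1$ times, let $\Lambda_x(a)=\sum_{\tau:\,x_\tau=x}\ell(a,y_\tau)$, and pick a round $t$ with $x_t=x$. Values at distinct inputs can be prescribed independently in $\mathcal H_{\sigma_t}$, so $f^*_{\sigma_t}(x)$ minimizes $\Lambda_x$. Together with (1), this gives

$$\Lambda_x(f^*(x))\ge\Lambda_x(f^*_{\sigma_t}(x_t))\ge n_x(1-M). \tag{5}$$

Summing over the distinct inputs yields $G\le TM$.

**Step 2: The compensation coefficients.** We show that $\|\alpha\|_1\le c_s$. Since $\alpha$ lies in the range of $K$, copies of the same point have equal coefficients. Merging them preserves $\|\alpha\|_1$ and $p_t$, so we may assume that the sampled points $z_1,\dots,z_m$ are distinct, with $m\le s$.

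The unit vectors $u_j=\kappa_{\sigma_t\sqrt m}(\cdot,z_j)\in\mathcal H_{\sigma_t\sqrt m}$ satisfy $\langle u_i,u_j\rangle^m=\kappa_{\sigma_t}(z_i,z_j)$. Hence the tensor $P=\sum_j\alpha_ju_j^{\otimes m}$ has norm $\|p_t\|\le1$. By (3), $\langle u_i,u_j\rangle^2\le e^{-3/s}$ for $i\ne j$.

Fix $i$. Let $v_i=u_i$, and for $j\ne i$ let $v_j$ be the normalized component of $u_i$ orthogonal to $u_j$. The unit tensor $v_1\otimes\dots\otimes v_m$ is orthogonal to $u_j^{\otimes m}$ for every $j\ne i$. Therefore

$$1\ge|\langle P,v_1\otimes\dots\otimes v_m\rangle|=|\alpha_i|\prod_{j\ne i}\sqrt{1-\langle u_i,u_j\rangle^2}\ge|\alpha_i|\,(1-e^{-3/s})^{(s-1)/2}.$$

Summing over $i$ proves the claim.

**Step 3: The learner's excess.** Let $e_t$ be the absolute weight discarded at round $t$, and let $b_t$ be the sum of the absolute values of the weight increments, including the weight of any new entry. Step 2 gives $b_t\le c_s\eta$. The buffer starts empty and

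$$\|\omega^{(t+1)}\|_1\le\|\omega^{(t)}\|_1-e_t+b_t,$$

so $\sum_te_t\le\sum_tb_t$. Kernel values lie in $[0,1]$, so $|f_t(x_t)|\le|f_t^{\mathrm w}(x_t)|+e_t+b_t$. By (1),

$$E\le\sum_t|f_t(x_t)|\le TF+2c_s\eta T.$$

If $\mathcal V$ contains two distinct points, then $C_{\max}>3\sigma_{\max}^2$ by (3), and (4) follows.

There remains the degenerate case $\mathcal V\subseteq\{z\}$. Here $f_t=a_t\kappa_{\sigma_t}(\cdot,z)$ with $a_1=0$. Put $k_t=\kappa_{\sigma_t}(x_t,z)$. No replacement occurs before round $T$, because it would store a point other than $z$. For $t<T$ we thus have $a_{t+1}=a_t+\eta y_tk_t$ on active rounds and $a_{t+1}=a_t$ otherwise. Define $a_{T+1}$ by the same rule. Then

$$\ell(f_t(x_t),y_t)-1\le\frac{a_t^2-a_{t+1}^2}{2\eta}+\frac\eta2,$$

since the left side is $-y_ta_tk_t$ on active rounds and $-1$ otherwise. Summing gives $E\le\eta T/2$, and (4) follows again. □

The product test in Step 2 is a standard way to prove independence of tensor powers; see [Bhaskara *et al.*, 2014] for quantitative results of this kind. Gassiat and Naulet [2026] obtain dimension-free bounds for Gaussian kernel matrices with better growth in the number of points, by a longer argument. The degenerate case is the usual gradient descent calculation [Zinkevich, 2003] in one dimension.

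**Remark 1.** *Theorem 1 also holds if the minimizers in (2) are taken subject to $f\in\mathbb B$, where $\mathbb B$ is the closed ball of radius $R>0$ in $\mathcal H=\mathcal H_{\sigma_{\min}}$.*

*Proof.* Only the first inequality in (5) needs checking. On $\mathbb R^d$, the space $\mathcal H_\sigma$ consists of the continuous $L^2$ functions for which $\int|\hat f(\xi)|^2e^{\sigma^2\|\xi\|^2/2}\,d\xi$ is finite, and this integral is proportional to the squared norm [Wendland, 2005, Theorem 10.12]. Truncating $\hat f$ to bounded sets shows that $\mathcal H_\sigma$ is a dense subspace of $\mathcal H$ for $\sigma\in\Omega$. The same holds on $\mathcal X$, since restriction maps an RKHS continuously onto the RKHS of the restricted kernel [Aronszajn, 1950].

Thus $\mathcal H_\sigma\cap\mathbb B$ is dense in $\mathbb B$. The total loss is continuous and convex on $\mathcal H$, so $f^*$ and $f^*_{\sigma_t}$ both minimize it over all of $\mathbb B$. If they coincide, the required inequality is an equality. Otherwise their midpoint is a minimizer in the interior of $\mathbb B$, and hence a global minimizer. Then $f^*_{\sigma_t}$ is also a global minimizer over $\mathcal H$, and the interpolation argument of Step 1 applies in $\mathcal H$. □

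**Remark 2.** *To obtain their rate, Zhang and Liao further assume in their Remark 1 that $C_{\max}=O(1)$ and that the hypothesis values are $O(1/\sqrt T)$. Then $M,F=O(1/\sqrt T)$, and (4) gives $\mathrm{Reg}_T=O(\sqrt T)$ for $\eta=O(1/\sqrt T)$. Their conditions on $\rho$ and $\nu$ are not needed.*

### 4.2 Scope of the Bound

Table 1 compares the two analyses.

| Analysis | Intermediate hypotheses | Bound involves $R,L,\rho,\nu$ | Kernel update | Guarantee |
|---|---|---|---|---|
| Zhang and Liao [2020] | $f^*_{\sigma_t}$ and $\bar f^*_{\sigma_t}$ | Yes | Gradient step | In expectation |
| Inequality (4) | $0$ | No | Any rule in $\Omega$ | Every run |

Table 1: The original analysis of OKS-SIL and the present one.

Step 1 also shows that the assumption of small hypothesis values is strong: it forces the optimal hypothesis to have loss at least $T-O(\sqrt T)$. One might therefore hope that a longer proof would give sublinear regret from (3) and the norm bound alone. The next proposition rules this out. It adapts the $(B+1)$-point example of Dekel *et al.* [2008], and it is not used in the proof of Theorem 1.

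**Proposition 1.** *Fix $B$ and $\Omega$, and let $\mathcal X=\mathbb R^d$. There is a function $h\in\bigcap_{\sigma\in\Omega}\mathcal H_\sigma$ with the following property. For all $T$, $\rho$, $\eta\le1$ and $\nu\le1/2$, there is a sequence on which (3) always holds, $h$ has zero loss, and OKS-SIL has expected loss at least $3T/(5(B+1))$.*

*Proof.* Choose a set $Z$ of $B+1$ points whose pairwise $\kappa_{\sigma_{\max}}$ values are at most $1/(5B)$. This implies (3), since $1/5<e^{-3/2}$. Label every point $+1$. Then $h=\sum_{z\in Z}\kappa_{\sigma_{\max}}(\cdot,z)$ has zero loss and lies in $\mathcal H_\sigma$ for every $\sigma\in\Omega$.

By diagonal dominance, the kernel matrix of $Z$ has least eigenvalue at least $4/5>\nu$ for every $\sigma\in\Omega$. Compensation therefore occurs only when $x_t$ is among the sampled points, and it then divides the weight $\eta$ equally among the sampled copies of $x_t$. Since this requires $f_t(x_t)<1$, all weights remain in $[0,2]$ by induction. Hence $f_t(x_t)\le2/5$ whenever $x_t\notin\mathcal V_t$.

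If the inputs are independent and uniform on $Z$, then $x_t\notin\mathcal V_t$ with probability at least $1/(B+1)$. The expected total loss is thus at least $3T/(5(B+1))$, and some fixed sequence attains this bound. □

## 5 Conclusion

The regret bound for OKS-SIL follows from a comparison with the zero predictor and an account of the weight that enters and leaves the buffer. The argument proves the original theorem on every run, with fewer terms, for any rule that selects kernels in $\Omega$. It also shows that the $O(\sqrt T)$ rate comes from the assumption of small hypothesis values, without which the regret can be linear.
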